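# Differential approximation of $q$-ary CSPs: the arity-two threshold under the spiked Wishart hypothesis, and sharper alphabet reduction for partite instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Culus and Toulouse reduced $k$CSP-$q$ to $k$CSP-$k$ with an expansion factor of order $q^{-k}$. They deduced that 2CSP-$q$ is approximable within differential factor $0.429/(q-1)^2$. We sharpen the second statement, and the first on partite instances.

We show that the best polynomial-time differential factor for 2CSP-$q$ is $\Theta(\sqrt{\log q}/q)$ under the spiked Wishart hypothesis, an average-case assumption about sparse vectors planted in random subspaces. The algorithm is randomized and unconditional. The main contribution is the matching upper bound, which lies below the threshold $\Theta(\log q/q)$ of the standard ratio.

For $\nu$-partite instances with fixed $k\ge4$ and $\nu\ge\max\{k,q\}$, we give an unconditional Turing reduction to the Boolean alphabet with expansion factor $\Omega_k(q^{-\lceil k/2\rceil})$. Unless P = NP, this exponent is within one of the best possible.

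## 1 Introduction

An instance $I$ of $k$CSP-$q$ has $n$ variables over $\Sigma_q=\{0,\dots,q-1\}$. Its objective $v(I,\cdot)$ is a sum of rational-valued constraints, each on at most $k$ variables. We assume that the goal is to maximize. The instance is *$\nu$-partite* if its variables split into $\nu$ classes, each containing at most one variable of any constraint.

### 1.1 Approximation measures

Let $\mathrm{opt}(I)$ and $\mathrm{wor}(I)$ be the largest and smallest solution values. The *differential ratio* of a solution $x$ is
$$\frac{v(I,x)-\mathrm{wor}(I)}{\mathrm{opt}(I)-\mathrm{wor}(I)}.$$
For a randomized algorithm we take its expectation. The *average differential ratio* is that of a uniformly random solution. For nonnegative constraints, the *standard ratio* is $v(I,x)/\mathrm{opt}(I)$.

A reduction has *expansion factor* $\gamma$ if it turns a differential guarantee $\rho$ into the guarantee $\gamma\rho$.

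### 1.2 Differential approximability of CSPs

Culus and Toulouse [5] reduce $k$CSP-$q$ to $k$CSP-$k$ with expansion factor $\Theta_k(q^{-k})$, and their reduction preserves $\nu$-partiteness. They later showed that their combinatorial designs cannot give a better factor [6]. With Nesterov's Boolean algorithm [15], the reduction yields $0.429/(q-1)^2$ for 2CSP-$q$.

In the other direction, the standard threshold of 2CSP-$q$ is $\Theta(\log q/q)$ [9, 11, 13]. The upper bound carries over to the differential ratio. Whether the two thresholds have the same order was left undecided by these results.

### 1.3 Obtained approximation bounds

We use the following assumption.

**Hypothesis W (spiked Wishart).** Fix rationals $\eta,\delta,\beta\in(0,1)$. Given $N-\lceil\eta N\rceil$ vectors of $\mathbb R^N$, no randomized polynomial-time algorithm distinguishes the following cases with error probability $o(1)$.

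- *Null case:* the vectors are independent samples of $\mathcal N(0,\mathrm{Id})$.
- *Planted case:* a set $W\subseteq[N]$ contains each index independently with probability $\delta$, and $z=(\mathbf 1_W-\delta)/\sqrt{N\delta(1-\delta)}$. The vectors are independent samples of $\mathcal N(0,\mathrm{Id}-\beta zz^{\top})$.

In the event $\beta|z|^2\ge1$, which has probability $o(1)$, the null distribution is used.

This is the negatively spiked Wishart model below its spectral threshold. Bandeira, Kunisky and Wein [2] conjectured such hardness for i.i.d. subgaussian spikes, and supported it by a lower bound against polynomials of degree $o(N/\log N)$. The hypothesis is not known to follow from P $\neq$ NP.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $q\ge2$:*

1. *A randomized polynomial-time algorithm approximates 2CSP-$q$ within differential factor $c\sqrt{\ln q}/q$.*
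2. *Under Hypothesis W, no randomized polynomial-time algorithm achieves the factor $C\sqrt{\ln q}/q$.*

**Theorem 2.** *Fix $k,q\ge2$ and $\nu\ge q$, and consider $\nu$-partite instances of $k$CSP-$q$.*

1. *The average differential ratio is at least $c_k\,q^{-\lceil k/2\rceil}\nu^{-\lfloor k/2\rfloor}$.*
2. *If $k\ge4$ and $\nu\ge k$, the differential factor $C_k\,q^{1-\lceil k/2\rceil}\nu^{-\lfloor k/2\rfloor}$ is NP-hard to achieve.*

**Corollary 3.** *Fix $k\ge4$, $q\ge2$ and $\nu\ge\max\{k,q\}$. On $\nu$-partite instances, $k$CSP-$q$ has a polynomial-time Turing reduction to $k$CSP-2 with expansion factor $c_k\,q^{-\lceil k/2\rceil}$. Unless P = NP, no such reduction has expansion factor $C_k\,q^{1-\lceil k/2\rceil}$.*

The table compares these bounds with earlier ones.

| Quantity | Earlier bound | This paper |
|---|---|---|
| 2CSP-$q$, algorithm | $0.429/(q-1)^2$ [5] | $\Omega(\sqrt{\log q}/q)$, randomized |
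| 2CSP-$q$, hardness | $O(\log q/q)$, NP-hard [13] | $O(\sqrt{\log q}/q)$, under Hypothesis W |
| Expansion factor, for $k,q,\nu$ as in Corollary 3 | $\Omega_k(q^{-k})$ [5] | $\Omega_k(q^{-\lceil k/2\rceil})$ |
| Average ratio, fixed $k,q\ge3$ | $\Omega(\nu^{-k+\lceil\log_{\Theta(q)}k\rceil})$ [5] | $\Omega(\nu^{-\lfloor k/2\rfloor})$ |

### 1.4 Outline

Sections 2 and 3 prove the two parts of Theorem 1. Section 4 proves Theorem 2 and Corollary 3. The analytic estimate behind Section 3 is proved in Appendix A.

### 1.5 Conventions and notations

Positive constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$. They may change from line to line. We write $x_\pm=\max\{\pm x,0\}$ and $\theta=1/(q-1)$, and $Z$ denotes a standard Gaussian variable.

Let $\Delta\subset\mathbb R^{n\times q}$ be the set of $n$-tuples of distributions on $\Sigma_q$, and let $\bar y$ be its uniform point. Solutions are the vertices of $\Delta$. For $y\in\Delta$, let $F(y)$ be the expected value of a solution drawn from the product distribution $y$. Conditional expectations produce a solution of value at least $F(y)$.

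Numerical errors in semidefinite programming and Gaussian sampling can be made exponentially small, and we absorb them in the constants.

## 2 Approximating 2CSP-$q$

### 2.1 Previous related works and preliminary remarks

Kindler, Kolla and Trevisan [11] gain a factor $\log q$ in the standard ratio by thresholding Gaussian projections. With signed constraints, we threshold only one argument of a bilinear form. A related $\sqrt{\log}$ saving appears in Palazuelos's work on Bell inequalities [16].

We use the algorithmic Grothendieck inequality of Alon and Naor [1]. Given a matrix $(b_{ij})$, it finds in deterministic polynomial time signs $s_i,s'_j$ such that
$$\sum b_{ij}s_is'_j\ \ge\ c\Big|\sum b_{ij}\langle u_i,u'_j\rangle\Big|$$
for all vectors $u_i,u'_j$ in the unit ball of a Hilbert space.

For the analysis, assume $\mathrm{wor}(I)=0$, so that $F\ge0$ on $\Delta$. Write
$$F(y)=F(\bar y)+F_1(y)+B(y,y)\qquad(y\in\Delta),$$
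where $F_1$ is linear, $B$ is symmetric bilinear, and both vanish on matrices with constant rows. Put $\|d\|=\max_j\sum_a|d_{ja}|$.

**Lemma 2.1.** *Given $d,d'$ with $\|d\|,\|d'\|\le1$, we can compute a solution of value at least $|B(d,d')|/4$.*

*Proof.* Add a constant to each row of $d_+$ and of $d_-$ to obtain points $y^1,y^2\in\Delta$. Obtain $y^3,y^4$ from $d'$ in the same way. Then
$$\tfrac12B(d,d')=F\big(\tfrac{y^1+y^3}2\big)-F\big(\tfrac{y^1+y^4}2\big)-F\big(\tfrac{y^2+y^3}2\big)+F\big(\tfrac{y^2+y^4}2\big).$$
The four values are nonnegative, so one of them is at least $|B(d,d')|/4$. ∎

### 2.2 Derived approximation guarantee

*Proof of Theorem 1(1).* The algorithm returns the best of the solutions computed below. Let $V$ be its expected value.

First round $\bar y$ and $(\bar y+y)/2$, where $y$ maximizes $F_1$ on $\Delta$. Since $F_1(y)=4F(\frac{\bar y+y}2)-F(y)-3F(\bar y)$, we get $F(\bar y)+F_1(y)\le5V$.

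Next maximize $\sum B_{ja,ib}\langle\xi_{ja},\xi_{ib}\rangle$ over vectors such that, for each $j$, the $\xi_{ja}$ are pairwise orthogonal and $\sum_a|\xi_{ja}|^2\le1$. If $S$ is the optimum of this semidefinite program, then $\mathrm{opt}(I)\le5V+S$.

Put $\sigma_{ja}=|\xi_{ja}|$, so that $\sum_a\sigma_{ja}\le\sqrt q$. Apply the Alon–Naor algorithm to the matrix $(\sigma_{ja}B_{ja,ib}\sigma_{ib})$, and then Lemma 2.1. For any random matrices $X,Y$ with $\|X_{ja}\|_{L^2}\le\alpha\sigma_{ja}$ and $\|Y_{ja}\|_{L^2}\le\alpha'\sigma_{ja}$, this gives
$$|\mathbb E\,B(X,Y)|\le C\alpha\alpha' qV.\tag{1}$$

Let $t^2=(\ln q)/5$, and let $h(x)$ be the multiple of $\operatorname{sign}(x)\mathbf 1_{|x|>t}$ with $\mathbb E[Zh(Z)]=1$. Then $\mathbb E|h(Z)|\le1/t$ and $\|h\|_\infty\le Cq^{1/10}$.

Project the vectors $\xi_{ja}$ on a standard Gaussian vector to obtain $g_{ja}$. Set $\tilde g_{ja}=\sigma_{ja}h(g_{ja}/\sigma_{ja})$, with value $0$ if $\sigma_{ja}=0$. Gaussian regression gives $\mathbb E[g_{ja}\tilde g_{ib}]=\langle\xi_{ja},\xi_{ib}\rangle$, so $\mathbb E\,B(g,\tilde g)=S$.

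Obtain $g'$ by zeroing the rows of $g$ whose $\ell_1$ norm exceeds $2\sqrt q$. Obtain $\tilde g'$ from $\tilde g$ with the threshold $2\sqrt q/t$. Entries within a row are independent. By Chebyshev's inequality, a given row is therefore zeroed with probability at most $1/q$ and $Ct^2q^{-4/5}$, respectively. Hence
$$\|g_{ja}-g'_{ja}\|_{L^2}\le Cq^{-1/4}\sigma_{ja},\qquad \|\tilde g_{ja}-\tilde g'_{ja}\|_{L^2}\le Ctq^{-3/10}\sigma_{ja}.$$

Finally apply Lemma 2.1 to the rescaled pair $(g',\tilde g')$. Together with (1), this yields
$$S=\mathbb E\big[B(g',\tilde g')+B(g-g',\tilde g)+B(g',\tilde g-\tilde g')\big]\le Cq\big(t^{-1}+q^{-3/20}+tq^{-3/10}\big)V.$$
Thus $\mathrm{opt}(I)\le CqV/\sqrt{\ln q}$. ∎

## 3 A matching inapproximability bound

### 3.1 Previous related works and preliminary remarks

To go below the standard threshold we need signed constraints, and then the worst value must be controlled as well. We construct instances of two kinds. In the null case, all values are $O(\sqrt{\log q}/q)$ in absolute value. In the planted case, the optimum is $\Omega(1)$, while no value is below $-O(\sqrt{\log q}/q)$.

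The construction builds on several known ideas.

- Hiding a vector in a random subspace comes from [2].
- Tuples that occasionally meet a small hidden set come from Raghavendra and Steurer [19].
- Signed weights on the Fourier levels appear in their work on Grothendieck's inequality [18].
- The scale $1/\sqrt{\log q}$ is that of Beckner's complex hypercontractivity [3].

Our analytic argument is in the spirit of Janson's proof of that inequality [8], and uses coordinatewise replacement as in [14]. The additional ingredient is Proposition 3.3, which bounds negative values.

### 3.2 Spread operators and slow functions

Give $\Omega=[N]$ the uniform probability measure, and let $|S|$ be the measure of $S\subseteq\Omega$. Let $E$ be the averaging operator on $L^2(\Omega)$. For a subspace $H$ with orthogonal projection $P_H$, put $A_H=(\mathrm{Id}-E)P_H(\mathrm{Id}-E)$.

**Definition 3.1.** An operator $A$ on $L^2(\Omega)$ is *$\eta$-spread* if it is symmetric, $\|A\|\le1$, $A\mathbf 1=0$, and
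$$\|\mathbf 1_SA\|^2\le C_0\big(\eta+|S|^{1/2}\big)\qquad\text{for all }S\subseteq\Omega.$$
Here $C_0$ is the absolute constant provided by the next lemma.

**Lemma 3.2.** *Fix $\eta\le1/4$, and let $H_0$ be a uniformly random subspace of dimension $m=\lceil\eta N\rceil$. With probability $1-o(1)$, the operator $A_H$ is $\eta$-spread for every subspace $H\subseteq H_0$.*

*Proof.* Let $H_0$ be the column space of a Gaussian $N\times m$ matrix $G$. We use the standard singular value bounds [7]. The least singular value of $G$ is at least $\sqrt N/4$ with probability $1-o(1)$. A given set of $j$ rows has norm at most $\sqrt j+\sqrt m+t$, except with probability $e^{-t^2/2}$.

Take $t^2=2j\ln(eN/j)+2m$. A union bound gives $\|\mathbf 1_SP_{H_0}\|^2\le C(\eta+|S|\ln(e/|S|))$ for all nonempty $S$. To conclude, note that $\|\mathbf 1_SA_H\|\le\|\mathbf 1_SP_{H_0}\|+|S|^{1/2}$. ∎

Let $A$ be symmetric with $A\mathbf 1=0$, and let $A^{[d]}$ be the coefficient of $z^d$ in $(E+zA)^{\otimes r}$. For a smooth function $\phi$ on $\mathbb R$, define an operator on $L^2(\Omega^r)$ by
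$$T^A_\phi=\sum_{d=0}^r\phi^{(d)}(0)\,A^{[d]}.$$
On the Efron–Stein component indexed by $J\subseteq[r]$, it acts as $\phi^{(|J|)}(0)A^{\otimes J}$. These components are orthogonal, so $\|T_\phi^A\|\le\max_d|\phi^{(d)}(0)|$ when $\|A\|\le1$.

Set $L=16\ln q$ and $\epsilon=c_0/\sqrt L$, where $c_0$ is a small absolute constant. Call $\phi:\mathbb R\to(0,\infty)$ *slow* if $|\phi^{(d)}|\le(\epsilon/4)^d\phi$ everywhere, for every $d$. A function on $\Omega^r$ is *symmetric* if it is invariant under permutations of the coordinates.

**Proposition 3.3.** *For each $q$ there are a rational $\eta\in(0,1/4]$ and an integer $r_0$ with the following property. For all $N$, all $r\ge r_0$, every $\eta$-spread $A$, every slow $\phi$ and every symmetric $f:\Omega^r\to[0,1]$,*
$$\big\|(T^A_\phi f)_-\big\|_2\le Cq^{-2}\phi(0).$$

The proof is in Appendix A. We apply the proposition to a bounded function with a slow derivative. Let
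$$\chi(s)=3\int_0^1(1-t)^2\cos(ts)\,dt=\frac{6(s-\sin s)}{s^3}.$$
Then $\chi(0)=1$, $\chi(s)\ge c/(1+s^2)$ and $\int_0^\infty\chi=3\pi/2$. Also $|\chi^{(d)}|\le1$ for all $d$. For $d\ge1$, two integrations by parts give $|\chi^{(d)}(s)|\le Cd^2/s^2$. Hence $|\chi^{(d)}|\le K^d\chi$ for an absolute $K\ge1$.

Put $\tau=\epsilon/(4K)$ and $\Lambda(s)=\int_0^s\chi(\tau t)\,dt$. We have $|\Lambda|<5/\tau$ and $|\Lambda^{(d)}|\le\tau^{d-1}$ for $d\ge1$. It follows that the four functions $6/\tau\pm\Lambda$, $\Lambda'$ and $2-\Lambda'$ are slow.

Let $A$, $r$ and $f$ be as in Proposition 3.3, and let $g:\Omega^r\to[0,1]$. Applying the proposition to these four functions gives
$$|\langle g,T^A_\Lambda f\rangle|\le C\sqrt{\ln q}\,\big(\mathbb Ef\,\mathbb Eg+q^{-2}\big),\tag{2}$$
$$-Cq^{-2}\le\langle g,T^A_{\Lambda'}f\rangle\le2\,\mathbb Ef\,\mathbb Eg+Cq^{-2}.\tag{3}$$

### 3.3 Array-based instances

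Take $\eta$ from Proposition 3.3, and fix $r=r_0+1$. The instance $I(A)$ has one variable $x_X\in\Sigma_q$ for each $q\times r$ array $X$ with entries in $\Omega$. Rows are indexed by $\Sigma_q$, so a solution selects one row in each array.

Draw $X$ and $a\in\Sigma_q$ uniformly and independently. Let $\omega\in\Omega^r$ be row $a$ of $X$ with its entries randomly permuted. Define
$$f_x(\omega)=\Pr[x_X=a\mid\omega],\qquad v(I(A),x)=q\,\langle f_x,T^A_\Lambda f_x\rangle .$$
The function $f_x$ is symmetric, takes values in $[0,1]$, and has mean $1/q$. It depends linearly on the indicators $\mathbf 1[x_X=a]$. Thus $I(A)$ is an instance of 2CSP-$q$, of size polynomial in $N$.

**Proposition 3.4.** *There is $b=C\sqrt{\ln q}/q$ such that the following hold for every $\eta$-spread $A$.*

1. *All solution values of $I(A)$ lie in $[-b,b]$.*
2. *Let $W\subseteq\Omega$ have measure $\delta'\in[\frac1{8qr},\frac1{2qr}]$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1_W-\delta'$. Then $\mathrm{wor}(I(A+\Pi))\ge-b$ and $\mathrm{opt}(I(A+\Pi))\ge1/64-b$.*

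*Proof.* The first claim is (2).

For the second, let $w=(\mathbf 1_W-\delta')/\sqrt{\delta'(1-\delta')}$ and $f=f_x$. Put
$$f_j=\mathbb E\big[f\,w(\omega_1)\cdots w(\omega_j)\,\big|\,\omega_{j+1},\dots,\omega_r\big].$$
Expand $(E+zA+z\Pi)^{\otimes r}$ according to the coordinates that receive $\Pi$. By symmetry of $f$,
$$\langle f,T^{A+\Pi}_\Lambda f\rangle=\sum_{j=0}^r\binom rj\big\langle f_j,T^A_{\Lambda^{(j)}}f_j\big\rangle ,$$
where the $j$th term lives on $\Omega^{r-j}$.

By (2), the term $j=0$ is at most $C\sqrt{\ln q}/q^2$ in absolute value. Since $|f_j|\le(\mathbb E|w|)^j\le(4\delta')^{j/2}$, the terms $j\ge2$ total at most $\sum_{j\ge2}(2/q)^j/j!\le C/q^2$ in absolute value.

Let $f^+$ and $f^-$ be the averages of $f$ over $\omega_1\in W$ and over $\omega_1\notin W$. Both are symmetric functions from $\Omega^{r-1}$ to $[0,1]$. Moreover $\mathbb Ef^-\le2/q$ and $f_1=\sqrt{\delta'(1-\delta')}\,(f^+-f^-)$. By (3),
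$$\big\langle f^+-f^-,T^A_{\Lambda'}(f^+-f^-)\big\rangle\ge\langle f^+,T^A_{\Lambda'}f^+\rangle-C/q .$$
With $\alpha=qr\delta'(1-\delta')\in[1/16,1/2]$, we obtain
$$v(I(A+\Pi),x)\ge\alpha\,\langle f^+,T^A_{\Lambda'}f^+\rangle-C\sqrt{\ln q}/q.\tag{4}$$
The lower bound in (3) now gives the claim on the worst value.

For the optimum, select in each array the first row that meets $W$, or row $0$ if there is none. Then $f^+$ is a constant, and it is at least $1-qr\delta'\ge1/2$. Since $\Lambda'(0)=1$, the inner product in (4) is at least $1/4$. ∎

### 3.4 Derived inapproximability bound

*Proof of Theorem 1(2).* Take $\eta$ and $r$ as above, $\delta=1/(4qr)$, and a constant $\beta$ close to $1$. Given the samples, let $H$ be their orthogonal complement and construct $I(A_H)$. The statements below hold with probability $1-o(1)$.

In the null case $H$ is uniformly random. By Lemma 3.2 and Proposition 3.4, all solution values are at most $b$.

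In the planted case, write the samples as $\Sigma^{1/2}g_i$, where $\Sigma=\mathrm{Id}-\beta zz^\top$ and the $g_i$ are standard Gaussian vectors. Then $H=\Sigma^{-1/2}H_0$, where $H_0$ is uniformly random and independent of $z$.

In Euclidean norms, let $\hat z=z/|z|$ and $H'=H_0\cap z^\perp$. The space $H$ is the orthogonal sum of $H'$ and the line spanned by
$$\Sigma^{-1/2}P_{H_0}\hat z=P_{H_0}\hat z+\big((1-\beta|z|^2)^{-1/2}-1\big)\,|P_{H_0}\hat z|^2\,\hat z .$$
As $N$ grows, $|z|\to1$, $|P_{H_0}\hat z|^2\to\eta$, and the measure $\delta'$ of $W$ tends to $\delta$. Choosing $\beta$ close enough to $1$ therefore makes this line arbitrarily close to the line spanned by $\mathbf 1_W-\delta'$. So $\|A_H-(A_{H'}+\Pi)\|$ can be made smaller than any prescribed constant.

For fixed $r$, the map $A\mapsto T^A_\Lambda$ is Lipschitz on $\{\|A\|\le2\}$, uniformly in $N$. Also $A_{H'}$ is $\eta$-spread. Proposition 3.4 thus gives, for a suitable $\beta$,
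$$\mathrm{wor}(I(A_H))\ge-2b,\qquad\mathrm{opt}(I(A_H))\ge1/64-2b .$$

Suppose an algorithm has expected differential ratio $\rho\ge1000\,b$. Each run has ratio at least $\rho/2$ with probability at least $\rho/2$, so the best of $N$ runs has ratio at least $\rho/2$. In the planted case its value is at least $\rho/128-2b>5b$.

Comparing this value with $3b$ distinguishes the two cases, contrary to Hypothesis W. The margin allows the coefficients to be rounded to rationals. ∎

Up to an additive constant, a negatively weighted predicate equals its negation with positive weight. The bound therefore also holds for positively weighted predicates.

## 4 Reducing the alphabet size on partite instances

### 4.1 Previous related works and preliminary remarks

Culus and Toulouse bound the average differential ratio using orthogonal arrays. We use instead the univariate extremal problem dual to maximizing an atom of a $k$-wise independent distribution on biased bits. It was studied by Benjamini, Gurel-Gurevich and Peled [4] and by Peled, Yadin and Yehudayoff [17]. The interpolation estimate below is essentially a special case of their results.

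For hardness we take powers of degree-one long-code coefficients, in the spirit of the $L_p$ Grothendieck reduction of [12]. We start from the 2-to-2 theorem [10]: for every $\gamma>0$ there is $R$ such that it is NP-hard to distinguish unique games on $[R]$ of value at least $1/3$ from those of value at most $\gamma$.

### 4.2 The average solution value

*Proof of Theorem 2(1).* Assume $\mathrm{wor}(I)=0$. By adding empty classes, we may multiply $\nu$ by a constant depending on $k$. We may thus assume that $\sigma^2=\nu(q-1)/q^2$ is large in terms of $k$.

Let $y^*$ be an optimal vertex of $\Delta$. For $t\in\{1,-\theta\}^\nu$, define $y(t)\in\Delta$ by $y(t)_j=\bar y_j+t_c(y^*_j-\bar y_j)$ for $j$ in class $c$. Then $F(y(t))$ is multilinear in $t$, of degree at most $k$.

Its average over the vectors $t$ with exactly $m$ entries equal to $1$ is a polynomial $\varphi(m)$ of degree at most $k$. We have $\varphi\ge0$ on $\{0,\dots,\nu\}$ and $\varphi(\nu)=\mathrm{opt}(I)$. If $m\sim\mathrm{Bin}(\nu,1/q)$, the $t_c$ are independent and centered, so $\mathbb E\varphi(m)=F(\bar y)$.

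By the Berry–Esseen theorem, each interval $\nu/q+[2i\sigma,(2i+1)\sigma]$ with $0\le i\le k$ has probability at least $c_k$. It therefore contains an integer $m_i\le\nu$ with $\varphi(m_i)\le C_kF(\bar y)$. These integers are at mutual distance at least $\sigma$.

For even $k$, Lagrange interpolation at $m_0,\dots,m_k$ gives $\varphi(\nu)\le C_k(\nu/\sigma)^kF(\bar y)$.

For odd $k$, interpolate at $0,m_1,\dots,m_k$. The coefficient of $\varphi(0)$ in $\varphi(\nu)$ is $\prod_{i=1}^k(\nu-m_i)/(-m_i)\le0$. Every other coefficient is at most $q(\nu/\sigma)^{k-1}$ in absolute value.

Since $\nu/\sigma\le\sqrt{2q\nu}$, both cases give the claim. ∎

### 4.3 Inapproximability and the derived reduction

Let $e_j$ be the $j$th elementary symmetric polynomial, and let $t_{-c}$ be $t\in\mathbb R^\nu$ without its $c$th entry. Define
$$h(t)=e_k(t)\quad(k\text{ even}),\qquad h(t)=\sum_{c=1}^\nu(t_c+\theta)\,e_{k-1}(t_{-c})\quad(k\text{ odd}).$$
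For $k\ge4$, this polynomial is multilinear with nonnegative coefficients. All its monomials have degree between $3$ and $k$.

**Lemma 4.1.** *If $\nu\ge q$ and $t\in[-\theta,1]^\nu$, then $h(t)\ge-C_k|t|^2(\theta\nu)^{\lceil k/2\rceil-1}$.*

*Proof.* Let $s=\sum_ct_c$. The power sum of degree $i\ge2$ is at most $|t|^i$ in absolute value. Newton's identities therefore give
$$j!\,e_j(t)=s^j+O_j\Big(\sum_{i\le j-2}|s|^i|t|^{j-i}\Big).$$
For even $j$, it follows that $e_j(t)<0$ forces $|s|\le C_j|t|$. Applying this to $t$ or to some $t_{-c}$, we see that $h(t)<0$ forces $|s|\le C_k|t|$.

In that case $|t|^2\le\sum_c|t_c|\le s+2\theta\nu$, and hence $|t|^2\le C_k\theta\nu$. For even $k$, conclude from $|e_k(t)|\le C_k|t|^k$. For odd $k$, use $|e_{k-1}(t_{-c})|\le C_k|t|^{k-1}$ and note that the nonnegative weights $t_c+\theta$ sum to at most $C_k\theta\nu$. ∎

*Proof of Theorem 2(2).* A unique game is a distribution on triples $(a,b,\pi)$ consisting of a left vertex, a right vertex and a permutation of $[R]$. The triple is satisfied if $\pi$ maps the label of $a$ to that of $b$.

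Create a variable $x_{c,b,y}$ in class $c\in[\nu]$ for each right vertex $b$ and each $y\in\Sigma_q^R$. Let $u_0,\dots,u_{q-1}$ be unit vectors with pairwise inner products $-\theta$. For $i\in[R]$, put
$$s_{c,b,i}=\mathbb E_y\langle u_{x_{c,b,y}},u_{y_i}\rangle,\qquad t_{c,a,i}=\mathbb E[s_{c,b,\pi(i)}\mid a].$$
The objective is $\mathbb E_a\sum_ih(t_{1,a,i},\dots,t_{\nu,a,i})$. This is a $\nu$-partite instance of $k$CSP-$q$.

Both $s$ and $t$ take values in $[-\theta,1]$. The functions $y\mapsto u_{y_i}$ are orthonormal, so $\sum_is_{c,b,i}^2\le1$. By convexity, $\sum_it_{c,a,i}^2\le1$. Lemma 4.1 then shows that, for every game,
$$\mathrm{wor}\ge-C_k\nu(\theta\nu)^{\lceil k/2\rceil-1}.$$

Suppose a labeling $\ell$ has value at least $1/3$, and set $x_{c,b,y}=y_{\ell(b)}$. The numbers $t_{c,a,i}$ are then nonnegative and independent of $c$, and $\mathbb E_at_{c,a,\ell(a)}\ge1/3$. By convexity, $\mathrm{opt}\ge3^{-k}\binom\nu k$.

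Suppose instead that the game has value at most $\gamma$, and fix $c$. Label each $a$ by an index maximizing $|t_{c,a,i}|$. Give $b$ the label $i$ with probability at least $s_{c,b,i}^2$. This shows $\mathbb E_a\max_it_{c,a,i}^2\le\gamma$, and hence $\mathbb E_a\sum_i|t_{c,a,i}|^3\le\sqrt\gamma$. Every solution value is then $O_{k,\nu}(\sqrt\gamma)$.

For $\rho\ge C_kq^{1-\lceil k/2\rceil}\nu^{-\lfloor k/2\rfloor}$, a $\rho$-approximate solution in the first case has value at least a positive constant independent of $\gamma$. Taking $\gamma$ small separates the two cases. ∎

*Proof of Corollary 3.* Suppose the Boolean algorithm has constant ratio $\rho$. If $\rho<C_k\nu^{-\lfloor k/2\rfloor}$, conditional expectations achieve $c_k\rho\,q^{-\lceil k/2\rceil}$ by Theorem 2(1). Otherwise, Theorem 2(2) for $q=2$ shows that the algorithm decides an NP-complete problem. Polynomially many calls to it then produce an optimal solution.

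For the last assertion, apply the reduction to the Boolean algorithm given by Theorem 2(1), and compare with Theorem 2(2). ∎

## 5 Conclusions and future research directions

**Arity two.** Under Hypothesis W, the differential and standard thresholds of 2CSP-$q$ differ by a factor $\Theta(\sqrt{\log q})$. We have not proved NP-hardness of the bound $O(\sqrt{\log q}/q)$. Proposition 3.4 is a worst-case statement, however. It would suffice to show that spread operators are NP-hard to distinguish from their rank-one perturbations $A+\Pi$.

**Larger arities.** Corollary 3 compares two thresholds and, unlike the reduction of [5], does not restrict domains. Letting $\nu$ grow in Theorem 2(2) shows that unrestricted instances with $k\ge4$ have no constant factor unless P = NP. On partite instances, our two bounds still differ by a factor of order $q$.

## Appendix A. Extended proofs

We prove Proposition 3.3 by storing the derivatives of $\phi$ in a vector and applying $A$ one coordinate at a time. A convex potential detects negative values and barely increases at each step.

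Operators on $L^2(\Omega)$ act on Hilbert-valued functions coordinatewise. They keep their norms and commute with linear maps of the values.

### A.1 A convex potential

Let $\mathcal H$ be the real Hilbert space with orthonormal basis $e_*,e_0,e_1,\dots$. Define $De_*=De_0=0$ and $De_d=\epsilon e_{d-1}$ for $d\ge1$, so that $\|D\|=\epsilon$. Write $u_s=e^{sD}u$ and $d\mu=e^{-3\epsilon|s|}\,ds$.

Let $\xi$ be a linear Gaussian process on $\mathcal H$ with $\xi(u)\sim\mathcal N(0,|u|^2)$. Put $\lambda(u)=\sqrt L\langle u,e_0\rangle+\xi(u)$, and define
$$\Psi(u)=\int_{\mathbb R}\mathbb E\big[\lambda(u_s)_-^2\big]\,d\mu,\qquad Q_u[v]=\int_{\mathbb R}\mathbb E\big[\lambda(v_s)^2\,\mathbf 1_{\lambda(u_s)<0}\big]\,d\mu .$$
Then $0\le Q_u[v]\le\Gamma|v|^2$ with $\Gamma=2(L+1)/\epsilon$. Taylor's formula gives
$$\mathcal R_u(x):=\Psi(u+x)-\Psi(u)-\Psi'(u)x=2\int_0^1(1-t)\,Q_{u+tx}[x]\,dt\ \in\ [0,\Gamma|x|^2].\tag{5}$$

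**Lemma A.1.** *If $c_0$ is small enough, then:*

- *(a) $\Psi(u)\ge c\,\langle u,e_0\rangle_-^2$ for all $u$;*
- *(b) $Q_u[Dv]\le\frac12Q_u[v]$ for all $u\ne0$ and all $v$.*

*Proof.* For $u\neq0$, let $n=u_s/|u_s|$ and $M=\sqrt L\langle n,e_0\rangle$, both functions of $s$. We have $n'=Dn-\langle Dn,n\rangle n$. Hence
$$|M|\le\sqrt L,\qquad|M'|\le\epsilon\sqrt L,\qquad|M''|\le4\epsilon^2\sqrt L .$$

(a) If $\langle u,e_0\rangle\le0$, then $M\le1$ and $|u_s|\ge|u|/e$ for $|s|\le1$. Since $\mathbb E\lambda(u_s)_-^2=|u_s|^2\,\mathbb E(M+Z)_-^2$, we get $\Psi(u)\ge c|u|^2$.

(b) Fix $s$ and take $Z=\xi(n)$. Let $P(M)=\Pr[M+Z<0]$, and let $\mathbb E'$ denote expectation conditioned on this event. We use the elementary bounds for a truncated Gaussian,
$$\mathrm{Var}'(Z)\ge\frac c{(1+M_+)^2},\qquad\mathbb E'(M+Z)^2\le C\frac{(1+M_-)^2}{(1+M_+)^2}\le\frac{CL}{(1+M_+)^4}.\tag{6}$$
The last step uses $(1+M_-)(1+M_+)=1+|M|\le2\sqrt L$. In particular, $\mathbb E'\lambda(x)^2\le CL|x|^2$ for every $x$.

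Write $v_s=\alpha n+v^\perp$ with $v^\perp\perp n$. Since $\lambda(v^\perp)$ is independent of $Z$,
$$\mathbb E'\lambda(v_s)^2\ge\frac{c\,\alpha^2}{(1+M_+)^2}+|v^\perp|^2\ge\frac{c\,|v_s|^2}{(1+M_+)^2}.\tag{7}$$

For the upper bound, we have $\mathbb E'\lambda(Dv^\perp)^2\le CL\epsilon^2|v^\perp|^2$. Also
$$\lambda(Dn)=\langle Dn,n\rangle(M+Z)+M'+\xi(n'),$$
where $\xi(n')$ is independent of $Z$ and has variance at most $\epsilon^2$. Thus $\mathbb E'\lambda(Dn)^2\le CL\epsilon^2/(1+M_+)^2+CM'^2$. Compare with (7) and integrate over $s$:
$$Q_u[Dv]\le CL\epsilon^2\,Q_u[v]+C\int P(M)\,M'^2g\,ds,\qquad g(s)=|v_s|^2e^{-3\epsilon|s|}.$$

The function $g$ decays exponentially and satisfies $|g'|\le5\epsilon g$. Let $P_1(m)=\mathbb E(m+Z)_-$. Then $P_1'=-P$, and (6) gives $P_1(M)\le C\sqrt L\,P(M)/(1+M_+)^2$. Integrating by parts and using (7),
$$\int P(M)M'^2g=\int P_1(M)\,(M'g)'\le CL\epsilon^2\int\frac{P(M)\,g}{(1+M_+)^2}\le CL\epsilon^2\,Q_u[v].$$
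Since $L\epsilon^2=c_0^2$, the claim follows. ∎

### A.2 Replacing one coordinate

**Lemma A.2.** *For every $\zeta>0$ there are $\eta,\sigma>0$, depending only on $q$ and $\zeta$, with the following property. Let $A$ be $\eta$-spread, and let $v:\Omega\to\mathcal H$ have mean zero and $\|v\|_2\le\sigma|u|$. Then*
$$\mathbb E\Psi(u+DAv)\le\mathbb E\Psi(u+v)+\zeta\|v\|_2^2 .$$

*Proof.* By homogeneity, assume $|u|=1$. The variable $\lambda(u_s)$ has density at most $e^{\epsilon|s|}$. So for each $s$, the probability that $\lambda(u_s)$ and $\lambda(u_s+x_s)$ differ in sign tends to $0$ with $|x|$, uniformly in $u$.

By Cauchy–Schwarz, dominated convergence and (5), there is therefore $\gamma=\gamma(q,\zeta)>0$ such that
$$|\mathcal R_u(x)-Q_u[x]|\le\tfrac\zeta4|x|^2\qquad\text{for }|x|\le\gamma .$$

The sets $S_1=\{|v|>\gamma\}$ and $S_2=\{|DAv|>\gamma\}$ have measure at most $\sigma^2/\gamma^2$. Put $\kappa=C_0(\eta+\sigma/\gamma)$. Spreadness and its adjoint form bound both $\|\mathbf 1_{S_2}Av\|_2^2$ and $\|A\mathbf 1_{S_1}v\|_2^2$ by $\kappa\|v\|_2^2$.

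Let $v'=v-\mathbf 1_{S_1}v$. Then
$$\begin{aligned}
\mathbb E\,\mathcal R_u(DAv)&\le\mathbb E\,Q_u[DAv]+(\zeta/4+\Gamma\kappa)\|v\|_2^2,\\
\mathbb E\,Q_u[DAv]&\le\tfrac12\mathbb E\,Q_u[Av]\le\mathbb E\,Q_u[Av']+\Gamma\kappa\|v\|_2^2,\\
\mathbb E\,Q_u[Av']&\le\mathbb E\,Q_u[v']\le\mathbb E\,\mathcal R_u(v)+(\zeta/4)\|v\|_2^2 .
\end{aligned}$$
The second line uses Lemma A.1(b). The third uses that $A$ contracts every Hilbert seminorm and that $\mathcal R_u\ge0$.

Both $v$ and $DAv$ have mean zero, so the linear terms in (5) vanish. It remains to choose $\eta$ and $\sigma$ so that $\Gamma\kappa\le\zeta/4$. ∎

### A.3 Controlling large values

**Lemma A.3.** *Let $R\ge1$, and let $A$ be $\eta$-spread with $\eta\le1/R$. Let $\tilde D$ be an operator on a Hilbert space, with norm below a small absolute constant. Let $G$ map $\Omega^j$ into the unit ball of that space. Then $G'=\prod_{i\le j}(E_i+\tilde DA_i)\,G$ satisfies*
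$$\mathbb E\big[|G'|^2\,\mathbf 1_{|G'|>R^2}\big]\le C/R .$$
*Subscripts indicate the coordinate on which an operator acts.*

*Proof.* Let $m(t)=\min\{\sqrt{1+t},R\}$ and $\Theta(x)=\int_0^{|x|}t\,m(t)\,dt$. The Hessian of $\Theta$ lies between $m(|x|)$ and $\frac32m(|x|)$ times the identity.

For $t$ in $[0,\frac14]$ or for $t$ in $[\frac34,1]$, we have $|u+tv|\ge\frac14\max\{|u|,|v|\}$. Hence $\Theta(u+v)-\Theta(u)-\Theta'(u)v$ is within absolute constant factors of $|v|^2\big(m(|u|)+m(|v|)\big)$.

Now let $v$ be a mean-zero function on $\Omega$ with $\sigma=\|v\|_2>0$, and put $Y=|Av|/\sigma$. The set $\{Y>t\}$ has measure at most $t^{-2}$, so $\mathbb E[Y^2\mathbf 1_{Y>t}]\le C_0(\eta+1/t)$. Since $m(t\sigma)\le m(\sigma)\min\{\sqrt t,R\}$ for $t\ge1$,
$$\mathbb E\big[|Av|^2m(|Av|)\big]\le\sigma^2m(\sigma)\Big(1+\int_1^RC_0(\eta+t^{-2})\,dt\Big)\le C\sigma^2m(\sigma)\le C\,\mathbb E\big[|v|^2m(|v|)\big].$$
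The last step uses $\mathbb E[|v|^2\mathbf 1_{|v|\ge\sigma/2}]\ge3\sigma^2/4$.

Together with $\|Av\|_2\le\sigma$, this gives $\mathbb E\Theta(u+\tilde DAv)\le\mathbb E\Theta(u+v)$ for every $u$, provided $\|\tilde D\|$ is small. Applying this in each coordinate yields $\mathbb E\Theta(G')\le\mathbb E\Theta(G)\le1$. Finally, $\Theta(x)\ge cR|x|^2$ when $|x|>R^2$. ∎

### A.4 Proof of Proposition 3.3

**Smoothing.** Let $f'=\big(\frac12(\mathrm{Id}+E)\big)^{\otimes r}f$. This is the average of $\mathbb E[f\mid\omega_J]$ over a uniformly random $J\subseteq[r]$. It takes values in $[0,1]$, and $A^{[d]}f'=2^{-d}A^{[d]}f$.

Suppose $j\in J$ and fix $\omega_{J\setminus\{j\}}$. Then $f$ is a symmetric function of the remaining $r-|J|+1$ coordinates, with variance at most $1/4$. Its first-order components are orthogonal and have equal norms. So $\mathbb E[f\mid\omega_J]$ has variance at most $1/(4(r-|J|+1))$ in $\omega_j$. Averaging over $J$, we get for every value of the other coordinates
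$$\mathrm{Var}_{\omega_j}f'\le\frac1{2(r+1)}.\tag{8}$$

**The initial vector.** Assume $\phi(0)=1$, and let $y=\sum_{d\ge0}(2/\epsilon)^d\phi^{(d)}(0)\,e_d$. A slow function is entire, so the coordinates of $y_s$ are $(2/\epsilon)^d\phi^{(d)}(2s)$. They are bounded in absolute value by $2^{-d}\phi(2s)$. Hence $|y|^2\le4/3$, and $\langle y_s,e_0\rangle\ge\frac{\sqrt3}2|y_s|$ for all $s$.

Since $\mathbb E(m+Z)_-^2\le e^{-m^2/2}$ for $m\ge0$, we obtain $\Psi(y)\le Ce^{-3L/8}/\epsilon$.

Define $\mathcal H$-valued functions on $\Omega^r$ by
$$G_0=f'y+e^{-L}e_*,\qquad G_j=(E_j+DA_j)\,G_{j-1}.$$
Using $\Psi(a+b)\le2\Psi(a)+2\Psi(b)$ and $\Psi(e_*)=1/(3\epsilon)$, we have $\mathbb E\Psi(G_0)\le Ce^{-L/4}$. Moreover
$$\langle G_r,e_0\rangle=\sum_d\langle D^dy,e_0\rangle\,A^{[d]}f'=T^A_\phi f .$$

**The replacement steps.** At step $j$, fix the other coordinates and put $u=E_jG_{j-1}$ and $v=G_{j-1}-u$. Then $G_{j-1}=u+v$ and $G_j=u+DAv$. The $e_*$-coordinate never changes, so $|u|\ge e^{-L}$.

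Regard $v$ as a function of the other coordinates with values in $L^2(\Omega;\mathcal H)$. It equals
$$\prod_{i<j}(E_i+DA_i)\big[(f'-E_jf')\,y\big].$$
By (8), the function in brackets has norm at most $r^{-1/2}$ everywhere. Each factor is a contraction of $L^2$. For $\eta\le1/R$, Lemma A.3 therefore gives
$$\mathbb E\|v\|_2^2\le\frac1r,\qquad\mathbb E\Big[\|v\|_2^2\,\mathbf 1_{\|v\|_2>R^2/\sqrt r}\Big]\le\frac C{Rr}.$$

Take $\zeta=e^{-L}$ and $R=\Gamma e^L$. Choose $\sigma$ and a rational $\eta\le1/R$ as in Lemma A.2. Then choose $r_0$ so that $R^2/\sqrt{r_0}\le\sigma e^{-L}$.

When $\|v\|_2\le R^2/\sqrt r$, Lemma A.2 applies. Otherwise (5) bounds the increase of the potential by $\Gamma\|v\|_2^2$. Summing over the $r$ steps,
$$\mathbb E\Psi(G_r)\le\mathbb E\Psi(G_0)+\zeta+C\Gamma/R\le Ce^{-L/4}=Cq^{-4}.$$
Lemma A.1(a) now gives $\|(T^A_\phi f)_-\|_2^2\le Cq^{-4}$. ∎
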